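# Sharp worst-case bounds for the accelerated preconditioned ADMM via Gegenbauer polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated preconditioned alternating direction method of multipliers (pADMM) of Sun, Yuan, Zhang, and Zhao has a momentum parameter $\alpha\ge2$. It is a Halpern iteration with an $O(1/k)$ rate when $\alpha=2$, and a fast Krasnosel'skiĭ–Mann iteration with an asymptotic $o(1/k)$ rate when $\alpha>2$. In this paper, we study how far these rates can be improved. For every $\alpha\ge15$ and every $k$, we prove that the worst-case residual of the underlying iteration, over all nonexpansive mappings on Hilbert spaces and unit initial distance to a fixed point, is exactly $2\max_\theta|\sin\theta\,P_k(\cos\theta)|$. Here $P_k$ is the normalized Gegenbauer polynomial with parameter $\alpha/2$. For every $\alpha\ge2$, we determine the worst case within a factor of $\sqrt e$; it is of order $\sqrt\alpha/k$ for $k\ge\alpha$. Subsequently, for $\alpha\ge15$, we obtain the exact worst-case Karush–Kuhn–Tucker residual of the accelerated pADMM with relaxation factor two, and its exact leading constant for every relaxation factor in $(0,2]$. A linear program with two variables attains the bound. The exact value for $2<\alpha<15$ remains open.

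## 1. Introduction

Let $\mathbb X$, $\mathbb Y$, and $\mathbb Z$ be finite-dimensional Euclidean spaces. We consider the convex optimization problem

$$\min_{y\in\mathbb Y,\,z\in\mathbb Z}\{f_1(y)+f_2(z)\mid B_1y+B_2z=b\},\tag{1.1}$$

where $f_1,f_2$ are proper closed convex functions, $B_1,B_2$ are linear operators into $\mathbb X$, and $b\in\mathbb X$. For $\sigma>0$ and $w=(y,z,x)$, let

$$L_\sigma(y,z;x):=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-b\rangle+\tfrac\sigma2\|B_1y+B_2z-b\|^2 .$$

Sun et al. [12] proposed the following accelerated preconditioned alternating direction method of multipliers (pADMM).

> **Algorithm 1** (accelerated pADMM [12]). Choose self-adjoint positive semidefinite operators $\mathcal T_1,\mathcal T_2$, parameters $\sigma>0$, $\alpha\ge2$, $\rho\in(0,2]$, and a point $\hat w^0=w^0$. For $k=0,1,\dots$:
>
> Step 1. $\bar z^k=\arg\min_z\{L_\sigma(y^k,z;x^k)+\frac12\|z-z^k\|_{\mathcal T_2}^2\}$.
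>
> Step 2. $\bar x^k=x^k+\sigma(B_1y^k+B_2\bar z^k-b)$.
>
> Step 3. $\bar y^k=\arg\min_y\{L_\sigma(y,\bar z^k;\bar x^k)+\frac12\|y-y^k\|_{\mathcal T_1}^2\}$.
>
> Step 4. $\hat w^{k+1}=(1-\rho)w^k+\rho\bar w^k$.
>
> Step 5. $w^{k+1}=w^k+\frac{\alpha}{2(k+\alpha)}(\hat w^{k+1}-w^k)+\frac k{k+\alpha}(\hat w^{k+1}-\hat w^k)$.

They identified Steps 1–3 with one step of a degenerate proximal point method (dPPM). For $\alpha=2$, Step 5 is the Halpern iteration, and they bounded the Karush–Kuhn–Tucker (KKT) residual and the objective gap by explicit multiples of $1/(k+1)$. For $\alpha>2$, Step 5 is the fast Krasnosel'skiĭ–Mann (KM) iteration of Boţ and Nguyen [4], and they proved an $o(1/k)$ rate, with no bound at a given $k$. Their experiments, which also use restarts, take $\rho=2$ and $\alpha\in\{2,15,30,45\}$. We ask for the best guarantee that Algorithm 1 admits at a given $k$ and $\alpha$.

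We first recall what is known at the two ends of the range of $\alpha$. For $\alpha=2$, Lieder [10] and Kim [8] proved the fixed-point residual bound $2/(k+1)$, and Park and Ryu [11] showed that no deterministic method improves it. Yoon, Ryu, and Grimmer [14] proved that no other method with prescribed coefficients attains this bound at every $k$. Chen et al. [5] obtained the corresponding exact KKT bound for the linearized ADMM on linear programs. As $\alpha\to\infty$ with $\rho=2$, the iteration becomes the proximal point method. Its exact worst case was found by Gu and Yang [7] and is attained by a planar rotation.

Less is known in between. Boţ, Chenchene, and Fadili [3, Remark 3.5] gave non-asymptotic $O(1/k)$ bounds for a generalized fast KM method. Their Lyapunov analysis weights the squared distance to a solution by $(\alpha-1)^2$, which leads to constants linear in $\alpha$. For linear mappings, Bauschke and Gao [2] related the fast KM iterates to beta-binomial means. Gegenbauer polynomials also appear in Kindermann's analysis [9] of Nesterov's method for linear equations. To our knowledge, neither the exact worst case for any finite $\alpha>2$ nor its order in $\alpha$ has been determined.

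Let $P_k$ be the Gegenbauer polynomial $C_k^{(\alpha/2)}$, normalized by $P_k(1)=1$, and define

$$W_k(\alpha):=\max_{\theta\in\mathbb R}|\sin\theta\,P_k(\cos\theta)|,\qquad \Lambda_k:=(k+1)(k+\alpha-1).$$

Our main contributions are as follows.

1. For $\alpha\ge15$ and every $k$, the worst-case fixed-point residual over all nonexpansive mappings on Hilbert spaces is exactly $2W_k(\alpha)$ times the initial distance to a fixed point (Theorem 2.10). Thus no nonlinear mapping is harder than a planar rotation. This range contains every value $\alpha>2$ tabulated in [12].
2. For every $\alpha\ge2$, the worst-case ratio lies between $2\sqrt{(\alpha-1)/(e\Lambda_k)}$ and $2\sqrt{(\alpha-1)/\Lambda_k}$ (Theorem 2.5). The constant in the $O(1/k)$ rate is therefore of order $\sqrt\alpha$.
3. For $\alpha\ge15$ and under the assumptions of [12], we obtain the exact worst-case KKT residual of Algorithm 1 for $\rho=2$, and its exact leading constant for every $\rho\in(0,2]$. For all $\alpha>2$ and all $\rho\in(0,2]$, the $o(1/k)$ rate is not uniform, even on linear programs with two variables (Theorem 3.2).

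Section 2 treats the accelerated dPPM, Section 3 transfers the results to the accelerated pADMM, and Section 4 concludes.

## 2. The worst case of the accelerated dPPM

In this section, we first derive a lower bound from rotations. We then construct a family of upper bounds and show that one of them matches the lower bound when $\alpha\ge15$. Throughout, $\alpha\ge2$ and $\lambda:=\alpha/2$.

### 2.1. The shadow sequence and a lower bound

Let $\mathcal T$ be a maximal monotone operator on a real Hilbert space with $\mathcal T^{-1}(0)\ne\emptyset$. Let $\mathcal M$ be a bounded, self-adjoint, positive semidefinite operator with closed range such that $(\mathcal M+\mathcal T)^{-1}\mathcal M$ is single-valued and has full domain. Write $\mathcal M=\mathcal C\mathcal C^*$ with $\mathcal C$ injective. The accelerated dPPM computes $\bar w^k=(\mathcal M+\mathcal T)^{-1}\mathcal Mw^k$ and then performs Steps 4 and 5.

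**Proposition 2.1** ([12, Proposition 2.5]). *The mapping $\widetilde{\mathcal T}:=\mathcal C^*(\mathcal M+\mathcal T)^{-1}\mathcal C$ is everywhere defined and firmly nonexpansive. For $\rho\in(0,2]$, the mapping $F:=(1-\rho)\mathcal I+\rho\widetilde{\mathcal T}$ is nonexpansive, and its fixed-point set is $\mathcal C^*\mathcal T^{-1}(0)$.*

The shadow sequence $u^k:=\mathcal C^*w^k$ satisfies $\|u^k-Fu^k\|=\rho\|w^k-\bar w^k\|_{\mathcal M}$ and

$$(k+\alpha)u^{k+1}+kFu^{k-1}=(k+\lambda)(u^k+Fu^k),\qquad k\ge0,\tag{2.1}$$

where the second term is absent for $k=0$. We therefore study

$$V_k(\alpha):=\sup\frac{\|u^k-Fu^k\|}{2\|u^0-u^*\|}.$$

The supremum is over all real Hilbert spaces, all nonexpansive $F$ with a fixed point $u^*$, and all sequences (2.1) with $u^0\ne u^*$. Clearly $V_0=W_0=1$.

We use the following classical identities [13, Section 4.7]:

$$\begin{aligned}(k+\alpha)P_{k+1}(c)&=(2k+\alpha)cP_k(c)-kP_{k-1}(c),\\ (1-c^2)P_k'(c)&=k\big(P_{k-1}(c)-cP_k(c)\big),\\ (1-c^2)P_k''(c)&=(\alpha+1)cP_k'(c)-k(k+\alpha)P_k(c).\end{aligned}\tag{2.2}$$

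Moreover, the zeros of $P_k$ lie symmetrically in $(-1,1)$, the zeros of consecutive polynomials interlace, and $P_{k+1}'P_k-P_k'P_{k+1}>0$ on $\mathbb R$ [13, Sections 3.2–3.3].

Let $F$ be multiplication by $e^{2i\vartheta}$ on $\mathbb C\cong\mathbb R^2$, where $\vartheta$ may be complex. Comparing (2.1) with (2.2) gives

$$u^k=e^{ik\vartheta}P_k(\cos\vartheta)u^0,\qquad u^k-Fu^k=-2ie^{i(k+1)\vartheta}\sin\vartheta\,P_k(\cos\vartheta)u^0.\tag{2.3}$$

Taking $\vartheta$ real shows that $V_k(\alpha)\ge W_k(\alpha)$.

Now fix $N\ge1$, and let $\theta_N$ be the smallest positive critical point of $\sin\theta\,P_N(\cos\theta)$. For $\theta\in[0,\theta_N]$, write $c=\cos\theta$, $s=\sin\theta$, and $P_k=P_k(c)$. By Rolle's theorem and interlacing, $c>0$ and $P_0,\dots,P_N>0$. For $0\le k\le N$, define

$$r_k:=\frac{s^2P_k'}{cP_k},\quad p_k:=k+\alpha-r_k,\quad q_k:=k+r_k,\quad \beta_k:=\alpha-1-r_k,\quad Y_k:=s^2p_kq_k-r_k\beta_k .$$

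By (2.2) and direct expansion,

$$kP_{k-1}=cq_kP_k,\qquad (k+\alpha)P_{k+1}=cp_kP_k,\qquad p_kq_k+\beta_k(1-r_k)=\Lambda_k.\tag{2.4}$$

In particular,

$$c^2p_kq_{k+1}=(k+1)(k+\alpha),\qquad 0\le k<N.\tag{2.5}$$

**Lemma 2.2.** *For $0<\theta\le\theta_N$, the following statements hold:*

*(a) $0=r_0<r_1<\dots<r_N\le1$, and $r_N=1$ when $\theta=\theta_N$;*

*(b) $c^2(r_{k+1}-r_k)=Y_k/p_k+s^2=Y_{k+1}/q_{k+1}-s^2$ for $0\le k<N$;*

*(c) $\eta_k:=Y_k/r_k$ satisfies $2\le\eta_k\le2\alpha/(\alpha-1)$ for $1\le k\le N$.*

*Proof.* The derivative of $\sin\theta\,P_N(\cos\theta)$ is $cP_N(1-r_N)$. Together with $P_{k+1}'P_k-P_k'P_{k+1}>0$, this gives (a).

For (b), write $r_{k+1}-r_k=q_{k+1}-(q_k+1)=p_k-(p_{k+1}-1)$. Then use (2.5) and the identity
$$(k+1+r)(k+\alpha-r)=(k+1)(k+\alpha)+r(\alpha-1-r)$$
at $r=r_k$ and at $r=r_{k+1}$, respectively.

For (c), note that (2.5) reads $(1-r_{k+1}/q_{k+1})(1+r_k/p_k)=c^2$. Combining this with (b), we obtain for any constant $\eta$

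$$\frac{Y_{k+1}-\eta r_{k+1}}{q_{k+1}}-\frac{Y_k-\eta r_k}{p_k}=(2-\eta)s^2+\eta\frac{r_kr_{k+1}}{p_kq_{k+1}}.$$

Since $Y_0=r_0=0$, the choice $\eta=2$ gives $Y_k\ge2r_k$. Hence $s^2p_kq_{k+1}\ge Y_k+r_k\beta_k\ge\alpha r_k$, so the last fraction is at most $s^2/\alpha$. The right-hand side is then nonpositive for $\eta=2\alpha/(\alpha-1)$, which gives the upper bound. ∎

At $\theta=\theta_N$, the lemma and (2.4) give

$$s^2\Lambda_N=\eta_N+\alpha-2\le\alpha+\frac2{\alpha-1}.\tag{2.6}$$

The next estimate uses an auxiliary function of Sonin type (cf. [13, Section 7.3]).

**Proposition 2.3.** *For all $\alpha\ge2$ and $N\ge1$,*
$$\Lambda_N\sin^2\theta_N\,P_N(\cos\theta_N)^2\ge(\alpha-1)(1-1/\alpha)^{\alpha-2}.$$

*Proof.* We drop the index $N$ and let $\theta$ vary in $(0,\theta_N]$. By (2.2), $dr/d\theta=Y/(cs)>0$ and $d\log P/d\theta=-cr/s$. Define

$$S:=P^2(Y+\beta)=P^2\big(s^2\Lambda+c^2\beta(1-r)\big).$$

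Differentiation gives $dS/d\theta=-(\alpha-2)(c/s)P^2Y$. Since $Y\ge2r$,

$$\frac{d\log S}{dr}=-\frac{(\alpha-2)c^2}{Y+\beta}\ge-\frac{\alpha-2}{\alpha-1+r}.$$

We have $S=\alpha-1$ at $r=0$ and $S=\Lambda s^2P^2$ at $r=1$. Integration completes the proof. ∎

### 2.2. A family of upper bounds

As in the performance estimation approach [6], we add nonexpansiveness inequalities with nonnegative weights. We use the same pairs of points as Gu and Yang [7]: consecutive iterates, and each iterate with the fixed point.

Let $\theta\in[0,\theta_N]$ and $\tau_N\ge0$. Starting from $\tau_N$ and $a_0:=0$, define $\tau_k$ backward and $a_k$ forward by

$$p_k\tau_k=1+q_{k+1}\tau_{k+1},\qquad a_{k+1}=a_k+p_k\tau_k+q_{k+1}\tau_{k+1},\qquad 0\le k<N.\tag{2.7}$$

Set $A_k:=1+a_k$, $E_k:=a_k+p_k\tau_k$, and $A_{-1}=E_{-1}:=0$. Then

$$A_{k+1}=a_k+2p_k\tau_k,\qquad A_{k-1}=a_k-2q_k\tau_k,\qquad E_{k-1}=a_k-q_k\tau_k.\tag{2.8}$$

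With $\mu_{-1}:=0$, define for $0\le k<N$

$$\mu_k:=\frac{E_k}{2cP_kP_{k+1}}>0,\qquad \nu_k:=\frac{A_k}{P_k^2}-\mu_k-\mu_{k-1},\qquad \kappa_k:=\frac{(p_k-q_k)a_k-2p_kq_k\tau_k}{p_k+q_k},$$

and let $\nu_N:=A_N/(2P_N^2)-\mu_{N-1}$.

**Lemma 2.4.** *If all $\nu_k$ and $\kappa_k$ are nonnegative and $E_{N-1}^2\le c^2A_NA_{N-1}$, then $V_N(\alpha)^2\le P_N^2/A_N$.*

*Proof.* By translation, assume $u^*=0$. Nonexpansiveness gives

$$D:=\sum_{k<N}\mu_k\big(\|u^{k+1}-u^k\|^2-\|Fu^{k+1}-Fu^k\|^2\big)+\sum_{k\le N}\nu_k\big(\|u^k\|^2-\|Fu^k\|^2\big)\ge0 .$$

Put $\xi_k:=u^k/P_k$, $\zeta_k:=Fu^k/P_k$, $\zeta_{-1}:=0$, and $v_k:=(\xi_k+\zeta_k)/(2c)$. Since
$$\langle\xi_k,\xi_{k+1}\rangle-\langle\zeta_k,\zeta_{k+1}\rangle=2c\big(\langle\xi_{k+1},v_k\rangle-\langle\zeta_k,v_{k+1}\rangle\big),$$
we have

$$\begin{aligned}D={}&\sum_{k<N}A_k\big(\|\xi_k\|^2-\|\zeta_k\|^2\big)+\frac{A_N}2\big(\|\xi_N\|^2-\|\zeta_N\|^2\big)\\&-2\sum_{k<N}E_k\big(\langle\xi_{k+1},v_k\rangle-\langle\zeta_k,v_{k+1}\rangle\big).\end{aligned}$$

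For $k<N$, equations (2.1) and (2.4) give $v_k=(p_k\xi_{k+1}+q_k\zeta_{k-1})/(p_k+q_k)$. Using (2.8) and collecting the terms in $a_k$ and in $\tau_k$ separately, we obtain

$$A_{k+1}\|\xi_{k+1}\|^2-A_{k-1}\|\zeta_{k-1}\|^2-2\langle E_k\xi_{k+1}-E_{k-1}\zeta_{k-1},v_k\rangle=-\kappa_k\|\xi_{k+1}-\zeta_{k-1}\|^2 .$$

Sum this over $0\le k<N$, subtract the result from $D$, and apply the parallelogram law to $\xi_N$ and $\zeta_N$. This yields

$$\begin{aligned}\|u^0\|^2-\frac{A_N}{4P_N^2}\|u^N-Fu^N\|^2={}&D+\sum_{k<N}\kappa_k\|\xi_{k+1}-\zeta_{k-1}\|^2\\&+\Big(c^2A_N\|v_N\|^2-2E_{N-1}\langle v_N,\zeta_{N-1}\rangle+A_{N-1}\|\zeta_{N-1}\|^2\Big).\end{aligned}$$

Each of the three terms on the right is nonnegative. ∎

**Theorem 2.5.** *For all $\alpha\ge2$ and $N\ge0$,*

$$\frac{\alpha-1}{e\Lambda_N}<\Big(1-\frac1\alpha\Big)^{\alpha-2}\frac{\alpha-1}{\Lambda_N}\le W_N(\alpha)^2\le V_N(\alpha)^2\le\frac{\alpha-1}{\Lambda_N}.$$

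*Proof.* The case $N=0$ is clear. For $N\ge1$, by (2.3) and Proposition 2.3, only the last inequality remains. Take $\theta=0$, so that $c=P_k=1$ and $r_k=0$. Then (2.7) holds with $\tau_k=1/(\alpha-1)$ and $a_k=k(k+\alpha)/(\alpha-1)$. For $k<N$, we find

$$\nu_k=\frac{\alpha-2}{2(\alpha-1)},\qquad \kappa_k=\frac{(\alpha-2)a_k}{2k+\alpha}.$$

Moreover, $\nu_N=(1+N\tau_N)/2>0$, $A_N=\Lambda_N/(\alpha-1)$, and
$$(\alpha-1)^2(A_NA_{N-1}-E_{N-1}^2)=N(N+\alpha-1)(\alpha-2)\ge0.$$
Hence Lemma 2.4 applies. ∎

### 2.3. The exact worst case

In this subsection, $\alpha\ge15$, $\theta=\theta_N$, and $\tau_N=0$. By (2.6),

$$c^2\ge2/3\qquad\text{if }N\ge2.\tag{2.9}$$

We first reduce the problem to the signs of $\nu_0,\dots,\nu_{N-1}$.

**Lemma 2.6.** *If $\nu_k\ge0$ for $0\le k<N$, then $V_N(\alpha)\le sP_N$.*

*Proof.* Lemma 2.2(b) and (2.7) give
$$Y_{k+1}\tau_{k+1}-Y_k\tau_k=s^2(a_{k+1}-a_k)-c^2(r_{k+1}-r_k).$$
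Summing over $k$, we obtain

$$s^2a_k=c^2r_k+Y_k\tau_k.\tag{2.10}$$

Consequently, $A_N=1/s^2$ and $A_{N-1}=E_{N-1}=c^2/s^2$. Thus $E_{N-1}^2=c^2A_NA_{N-1}$, and (2.4) gives $P_N^2\nu_N=1/(2s^2(N+1))>0$. Also $\kappa_0=0$.

Let $1\le k<N$, and drop the index $k$. By (2.4) and (2.8),

$$2c^2P^2\nu=2c^2(1+a)-(a+p\tau)\frac{k+\alpha}p-(a-q\tau)\frac kq .\tag{2.11}$$

Here $(k+\alpha)/p+k/q=2-2r(\lambda-r)/(pq)$ and $s^2pq=r(\eta+\beta)$. Substituting these and (2.10) gives

$$P^2\nu=1-Qr-(\lambda+Q\eta r)\frac\tau{c^2},\qquad Q:=\frac{\eta+\lambda-1}{\eta+\beta}.\tag{2.12}$$

Thus $\nu\ge0$ implies $\tau\le c^2/\lambda$. By (2.10) and $\eta\ge2$,

$$\frac{s^2(p+q)}{2r}\kappa=c^2(\lambda-r)-\tau\big(\beta-\eta(\lambda-1-r)\big)\ge c^2(\lambda-r)-\tau(1+r)\ge0.$$

The conclusion follows from Lemma 2.4. ∎

**Lemma 2.7.** *We have $\nu_0\ge0$ and $\nu_{N-1}\ge0$.*

*Proof.* Note that $\nu_0=1-\alpha\tau_0/(2c^2)$. If $N=1$, then $\tau_0=1/\alpha$ and $c^2=1/2$, so $\nu_0=0$.

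Let $N\ge2$. Since $p_k-q_{k+1}\ge\alpha-3$, backward induction in (2.7) gives $\tau_k\le1/(\alpha-3)$. Hence $\nu_0\ge1-3\alpha/(4(\alpha-3))\ge0$ by (2.9).

At $k=N-1$, we have $p\tau=1$, $1+a=c^2/s^2$, $p+q=2N+\alpha-2$, and $c^2p=N(N+\alpha-1)/(N+1)$. Substitution in (2.11) gives

$$P_{N-1}^2\nu_{N-1}=\frac{(N-1)(\alpha-2)}{2Ns^2q_{N-1}}\Big(\frac1{N+1}-s^2\,\frac{2N+\alpha-2}{N+\alpha-1}\Big).$$

This is nonnegative if and only if

$$s^2\Lambda_N\le\alpha+\frac{(N-1)^2}{2N+\alpha-2}.$$

For $N\ge3$, the last fraction is at least $4/(\alpha+4)\ge2/(\alpha-1)$, so (2.6) suffices. For $N=2$, equation (2.5) with $r_1=s^2/c^2$ gives $s^2=(\alpha+1)/(3(\alpha+2))$, and equality holds. ∎

To treat $1\le k\le N-2$, we change variables. Define

$$X_k:=1-\beta_k\tau_k,\qquad Z_k:=\frac{s^2}{c^2}\Lambda_k\tau_k-(1-r_k)X_k,\qquad G_k:=s^2\,\frac{(\eta_k+\lambda)\Lambda_k+(\lambda-1)\beta_k}{\eta_k+\beta_k}.$$

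We claim that

$$s^2\Lambda_kP_k^2\nu_k=(\lambda-1)(X_k+Z_k)-G_kZ_k,\qquad 1\le k<N.\tag{2.13}$$

Indeed, the definitions and (2.4) give

$$\begin{gathered}s^2\Lambda=r(\eta+\beta)+s^2\beta(1-r),\qquad (\eta+\beta)(1-Qr)=(\eta+\lambda)(1-r)+\lambda-1,\\ G=(\eta+\lambda)r+s^2\beta(1-Qr).\end{gathered}$$

By (2.12), both sides of (2.13) are affine functions of $\tau$. The three relations above show that they agree at $\tau=0$ and at $\tau=1/\beta$, which proves the claim.

It remains to bound $X_k/Z_k$ from below and $G_k$ from above. For $k<N$, put

$$m:=\frac{\alpha-3}2\ge6,\qquad \Pi_k:=\prod_{j=k}^{N-1}\frac{j+2}{j+\alpha-1},\qquad \bar d_k:=\frac{m}{(\lambda-1)(1-\Pi_k)}-1 .$$

Then $\bar d_k>-1/(\alpha-2)$, $\bar d_{N-1}=N/(\alpha-2)$, and

$$\bar d_k=\frac{(k+1)\bar d_{k+1}-1}{k+\alpha+(\alpha-2)\bar d_{k+1}},\qquad k\le N-2.\tag{2.14}$$

**Lemma 2.8.** *For $1\le k<N$, we have $Z_k>0$ and $d_k:=X_k/Z_k\ge\min\{\bar d_k,2\bar d_k\}$.*

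*Proof.* By (2.7), $X_k=(k+1)\tau_k-q_{k+1}\tau_{k+1}$ and $X_{k+1}=p_k\tau_k-(k+\alpha)\tau_{k+1}$. With (2.5), this gives

$$\frac{q_{k+1}X_{k+1}}{k+\alpha}-X_k=\frac{s^2}{c^2}(k+1)\tau_k,\qquad X_{k+1}-\frac{p_kX_k}{k+1}=\frac{s^2}{c^2}(k+\alpha)\tau_{k+1}.$$

Multiplying these by $k+\alpha-1$ and $k+2$, respectively, we obtain

$$Z_k=\frac{k+\alpha-1}{k+\alpha}q_{k+1}X_{k+1}-p_kX_k,\qquad Z_{k+1}=q_{k+1}X_{k+1}-\frac{k+2}{k+1}p_kX_k.$$

With $\gamma_k:=(\alpha-2)/((k+1)(k+\alpha))$, it follows that

$$p_kX_k=\frac{k+1}{k+2}(q_{k+1}X_{k+1}-Z_{k+1}),\qquad Z_k=\frac{k+1}{k+2}(Z_{k+1}+\gamma_kq_{k+1}X_{k+1}).$$

Since $X_N=1$ and $Z_N=0$, we have $Z_{N-1}>0$ and $d_{N-1}=1/(p_{N-1}\gamma_{N-1})\ge\bar d_{N-1}$.

Suppose that the assertion holds at $k+1<N$. By (2.5), $Z_k$ has the sign of $p_k+(\alpha-2)d_{k+1}/c^2$. When this number is positive,

$$d_k=\frac{\phi_k(q_{k+1}d_{k+1})}{p_k}=\frac{q_{k+1}d_{k+1}-1}{p_k+(\alpha-2)d_{k+1}/c^2},\qquad \phi_k(t):=\frac{t-1}{1+\gamma_kt}.\tag{2.15}$$

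If $\bar d_{k+1}\ge0$, then $d_{k+1}\ge\bar d_{k+1}$ and $Z_k>0$. As $\phi_k$ is increasing on $[0,\infty)$,
$$p_kd_k\ge\phi_k\big((k+1)\bar d_{k+1}\big)=(k+\alpha)\bar d_k.$$
The assertion follows because $1\le(k+\alpha)/p_k\le2$.

Otherwise $\bar d_{k+1}=-\delta$ with $0<\delta<1/(\alpha-2)\le1/13$, and $d_{k+1}\ge-2\delta$. By (2.9), $p_k+(\alpha-2)d_{k+1}/c^2\ge k+\alpha-4>0$. Hence $Z_k>0$, and (2.15) and (2.14) give

$$d_k\ge-\frac{1+2(k+2)\delta}{k+\alpha-4}\ge-\frac{2+2(k+1)\delta}{k+\alpha}\ge2\bar d_k .$$

The middle inequality is equivalent to $(1-2\delta)(k+\alpha)\ge8(1+(k+1)\delta)$. This holds because $\delta\le1/13$ and $11(k+15)\ge8(k+14)$. ∎

**Lemma 2.9.** *For $1\le k\le N-2$, we have $G_k\le(\lambda-1)\big(1+\min\{\bar d_k,2\bar d_k\}\big)$.*

*Proof.* Put
$$g:=\lambda+\tfrac{15}7=m+\tfrac{51}{14},\qquad U_k:=\Lambda_k+\alpha-\tfrac{11}2=(k+2)(k+\alpha-2)-\tfrac52 .$$

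*Step 1: an explicit bound on $G_k$.* The expression defining $G_k$ is increasing in $\eta_k$, because $\Lambda_k\ge2\beta_k$ and $2(\beta_k-\lambda)\ge\lambda-1$. Also $\eta_k\le15/7$, and
$$g(\alpha-\tfrac{11}2)-(\lambda-1)(\alpha-1)=(25\lambda-179)/14\ge0.$$
Using (2.6), we obtain

$$G_k\le\frac{s^2gU_k}{15/7+\beta_k}\le\frac{s^2gU_k}{s^2\Lambda_N+1-r_k}.$$

For $j\ge1$, we have $Y_j/p_j=s^2q_j\eta_j/(\eta_j+\beta_j)\ge2js^2/(\alpha+1)$. Lemma 2.2(b) then gives $r_{j+1}-r_j\ge s^2(\Lambda_{j+1}-\Lambda_j)/(\alpha+1)$. Summing over $k\le j<N$ and using $\Lambda_k\le U_k$, we find

$$\frac g{G_k}\ge\frac{(\alpha+2)\Lambda_N/U_k-1}{\alpha+1}.\tag{2.16}$$

*Step 2: comparison with $\Pi_k$.* We show that

$$\Pi_k(\Lambda_N/U_k)^m\ge e^{-\varepsilon},\qquad \varepsilon:=0.198-0.54/m.\tag{2.17}$$

With $l=k+2$, convexity of $1/t$ gives

$$\log\frac{U_{k+1}}{U_k}\ge\Big(\int_l^{l+1}+\int_{l+2m-1}^{l+2m}\Big)\frac{dt}t\ge\frac1m\int_l^{l+2m}\frac{dt}t=\frac1m\log\frac{\Pi_{k+1}}{\Pi_k}.$$

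It therefore suffices to treat $k=N-2$. Put $n:=N+\frac12\ge\frac72$, $n':=n+2m\le mn$, and $t:=n'/n$. Then

$$-\log\Pi_{N-2}=\log\frac{n'^2-1/4}{n^2-1/4}\le2\log t+\frac1{4n^2-1}\le2\log t+\frac m{2nn'},$$

$$\log\frac{\Lambda_N}{U_{N-2}}=\log\frac{(n+\frac12)(n'+\frac32)}{(n-\frac12)(n'-\frac32)-\frac52}\ge\frac1n+\frac3{n'}+\frac5{2nn'}.$$

Hence the negative logarithm of the left side of (2.17) is at most $\varphi_{1/(2m)}(t)$, where

$$\varphi_\delta(t):=2\log t-\frac{t-1}2-\frac{3(t-1)}{2t}-\delta\frac{(t-1)^2}t .$$

For $0\le\delta\le1/12$, the maximum of $\varphi_\delta$ on $[1,\infty)$ is attained at $t_\delta=(3-2\delta)/(1+2\delta)$ and equals $2\log t_\delta-2+4\delta$. This value is less than $0.198$ for $\delta=0$ and less than $0.108$ for $\delta=1/12$. Since $\varphi_\delta$ is affine in $\delta$,
$$\varphi_{1/(2m)}(t)\le0.198(1-6/m)+0.108(6/m)=\varepsilon.$$

*Step 3: a scalar inequality.* By (2.16) and (2.17), $m/G_k\ge\psi(\Pi_k^{1/m})$, where

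$$\psi(\omega):=\frac{mH}\omega-H',\qquad H:=\frac{(2m+5)e^{-\varepsilon/m}}{(2m+4)g},\qquad H':=\frac m{(2m+4)g}.$$

We show that

$$\psi(\omega)\ge1-\omega^m\qquad\text{for all }\omega>0.\tag{2.18}$$

The weighted arithmetic–geometric mean inequality gives $\omega^m+mH/\omega\ge(m+1)H^{m/(m+1)}$. So it suffices to prove $\Theta_1+\Theta_2\ge\varepsilon$, where

$$\Theta_1(m):=(m+1)\log(m+1)-m\log g,\qquad \Theta_2(m):=m\log\frac{2m+5}{2m+4}-(m+1)\log(1+H').$$

For $m\ge6$,

$$\Theta_2(m)\ge\frac{2m}{4m+9}-\frac{m(m+1)}{(2m+4)(m+3.6)}\ge\frac{4.7m}{(4m+9)(m+3.6)}\ge\frac{0.53}m .$$

Using $\log t\le(t-1/t)/2$ for $t\ge1$, we also have

$$\Theta_1'(m)=\frac{g-m}g-\log\frac g{m+1}\ge\frac{m-5/2}{(m+1)g}\ge\frac{1.07}{m^2}.$$

Thus $\Theta_1(m)+1.07/m$ is nondecreasing on $[6,\infty)$. Since $\Theta_1(6)=7\log7-6\log(135/14)>0.024$, this function exceeds $0.2$ at $m=6$. Hence $\Theta_1+\Theta_2\ge0.2-0.54/m>\varepsilon$, which proves (2.18).

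*Step 4: conclusion.* Let $\omega:=\Pi_k^{1/m}$. By (2.18),
$$G_k\le\frac m{1-\Pi_k}=(\lambda-1)(1+\bar d_k).$$
This proves the lemma when $\bar d_k\ge0$.

If $\bar d_k<0$, then $\omega<\omega_1:=(\alpha-2)^{-1/m}$. Since $\omega\psi(\omega)$ is decreasing, (2.18) at $\omega_1$ gives

$$\frac m{G_k}\ge\frac{\omega_1}\omega\psi(\omega_1)\ge\frac{\omega_1}\omega\cdot\frac m{\lambda-1}.$$

As a function of $\omega\in(0,1)$, the number $\bar d_k$ is convex, and it vanishes at $\omega_1$ with slope $1/(2\omega_1)$. Therefore $1+2\bar d_k\ge\omega/\omega_1\ge G_k/(\lambda-1)$. ∎

We can now state the main result of this section.

**Theorem 2.10.** *If $\alpha=2$ or $\alpha\ge15$, then $V_N(\alpha)=W_N(\alpha)$ for every $N\ge0$. That is, for every nonexpansive mapping $F$ on a real Hilbert space with a fixed point $u^*$, the sequence (2.1) satisfies*

$$\|u^N-Fu^N\|\le2\max_\theta|\sin\theta\,P_N(\cos\theta)|\;\|u^0-u^*\|.$$

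*For $N\ge1$, the maximum is attained at $\theta_N$, and equality holds for the planar rotation through $2\theta_N$.*

*Proof.* The case $N=0$ is clear. For $\alpha=2$, the bounds in Proposition 2.3 and Theorem 2.5 coincide. Let $\alpha\ge15$. Lemmas 2.8 and 2.9 and (2.13) give $\nu_k\ge0$ for $1\le k\le N-2$, and Lemma 2.7 covers $k=0$ and $k=N-1$. By Lemma 2.6 and (2.3),
$$V_N(\alpha)\le\sin\theta_N\,P_N(\cos\theta_N)\le W_N(\alpha)\le V_N(\alpha).\qquad∎$$

*Remark 2.11.* The case $\alpha=2$, where $W_N=1/(N+1)$, is the known result of [8, 10]. As $\alpha\to\infty$ with $N$ fixed, $P_N(c)\to c^N$, so $W_N^2\to N^N/(N+1)^{N+1}$. This is the constant of Gu and Yang [7].

## 3. The worst case of the accelerated pADMM

In this section, we convert the preceding results into bounds for Algorithm 1 and then give a matching example.

### 3.1. Non-asymptotic bounds

For problem (1.1), define

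$$\mathcal M:=\begin{bmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}\mathcal I\end{bmatrix},\qquad \mathcal Tw:=\begin{pmatrix}\partial f_1(y)+B_1^*x\\\partial f_2(z)+B_2^*x\\b-B_1y-B_2z\end{pmatrix},$$

and the KKT residual

$$\mathcal R(w):=\big(y-\operatorname{Prox}_{f_1}(y-B_1^*x),\ z-\operatorname{Prox}_{f_2}(z-B_2^*x),\ b-B_1y-B_2z\big).$$

We use the two assumptions of [12].

**Assumption 1.** There is a KKT point $w^*=(y^*,z^*,x^*)\in\mathcal T^{-1}(0)$.

**Assumption 2.** For $i=1,2$, the operator $\Sigma_{f_i}+B_i^*B_i+\mathcal T_i$ is positive definite, where $\Sigma_{f_i}$ is a self-adjoint positive semidefinite operator such that $f_i-\frac12\|\cdot\|_{\Sigma_{f_i}}^2$ is convex.

By [12, Proposition 3.2], $\mathcal M$ and $\mathcal T$ then satisfy the conditions of Section 2.1, and Steps 1–3 compute $\bar w^k=(\mathcal M+\mathcal T)^{-1}\mathcal Mw^k$. Write
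$$R_0:=\|w^0-w^*\|_{\mathcal M},\qquad h_k:=f_1(\bar y^k)+f_2(\bar z^k)-f_1(y^*)-f_2(z^*).$$
The following conversion adapts the proof of [12, Theorem 3.7].

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Let $\alpha\ge2$ and $\rho\in(0,2]$, and put*
$$\Delta_k:=\frac{2R_0}\rho V_k(\alpha)\le\frac{2R_0}\rho\sqrt{\frac{\alpha-1}{(k+1)(k+\alpha-1)}}.$$
*Then, for all $k\ge0$,*

$$\|\mathcal R(\bar w^k)\|\le\|\mathcal M\|^{1/2}\Delta_k,\qquad -\frac{\|x^*\|}{\sqrt\sigma}\Delta_k\le h_k\le\Big(R_0+\frac{\|x^*\|}{\sqrt\sigma}\Big)\Delta_k.\tag{3.1}$$

*Proof.* By Proposition 2.1, $\|w^k-\bar w^k\|_{\mathcal M}\le\Delta_k$. The vector $v=(v_y,v_z,v_x):=\mathcal M(w^k-\bar w^k)$ belongs to $\mathcal T\bar w^k$. Hence $\bar y^k=\operatorname{Prox}_{f_1}(\bar y^k-B_1^*\bar x^k+v_y)$, and similarly for $\bar z^k$. Proximal mappings are nonexpansive, so
$$\|\mathcal R(\bar w^k)\|\le\|v\|\le\|\mathcal M\|^{1/2}\Delta_k.$$

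The subgradient inequalities at $w^*$ and at $\bar w^k$ give
$$\langle x^*,v_x\rangle\le h_k\le\langle x^*,v_x\rangle+\langle v,\bar w^k-w^*\rangle .$$
The form of $\mathcal M$ gives $\sqrt\sigma\|v_x\|\le\Delta_k$. Also, with $u^*=\mathcal C^*w^*$, nonexpansiveness of $\widetilde{\mathcal T}$ gives $\langle v,\bar w^k-w^*\rangle\le\Delta_k\|u^k-u^*\|$.

Finally, put $\tilde u^k:=((k+\lambda)u^k-kFu^{k-1})/\lambda$, so that $\tilde u^0=u^0$. Then (2.1) becomes

$$u^{k+1}=\frac{\lambda\tilde u^k+(k+\lambda)Fu^k}{k+\alpha},\qquad \tilde u^{k+1}=\frac{(k+1+\lambda)\tilde u^k+(\lambda-1)Fu^k}{k+\alpha}.$$

Both are convex combinations, so $\|u^k-u^*\|\le R_0$ by induction. ∎

### 3.2. A matching example

Let $K_k(\alpha,\rho)$ be the supremum of $\|\mathcal R(\bar w^k)\|/(\|\mathcal M\|^{1/2}R_0)$ over all problems and runs of Algorithm 1 that satisfy Assumptions 1 and 2 and have $R_0>0$. Define

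$$j_\alpha(t):=\Gamma\Big(\frac{\alpha+1}2\Big)\Big(\frac2t\Big)^{(\alpha-1)/2}J_{(\alpha-1)/2}(t),\qquad \ell(\alpha):=\sup_{t>0}|t\,j_\alpha(t)|,$$

where $J$ is the Bessel function of the first kind. The Mehler–Heine formula [13, Theorem 8.1.1] states that $P_k(\cos(t/k))\to j_\alpha(t)$ uniformly on bounded subsets of $\mathbb C$.

**Theorem 3.2.** *Let $\alpha\ge2$.*

*(a) For every $k\ge0$, we have $W_k(\alpha)\le K_k(\alpha,2)\le V_k(\alpha)$. If $\alpha=2$ or $\alpha\ge15$, then*
$$K_k(\alpha,2)=\max_\theta|\sin\theta\,P_k(\cos\theta)|,$$
*and for $\rho=2$ one instance attains both the KKT bound and the lower bound on $h_k$ in (3.1).*

*(b) We have $\ell(\alpha)^2\ge(\alpha-1)(1-1/\alpha)^{\alpha-2}$, and for every $\rho\in(0,2]$,*

$$\frac{2\ell(\alpha)}\rho\le\liminf_{k\to\infty}kK_k(\alpha,\rho)\le\limsup_{k\to\infty}kK_k(\alpha,\rho)\le\frac{2\sqrt{\alpha-1}}\rho .$$

*If $\alpha=2$ or $\alpha\ge15$, then $kK_k(\alpha,\rho)\to2\ell(\alpha)/\rho$.*

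*For any fixed $\sigma>0$, the lower bounds on $K_k$ are realized by linear programs with two variables and two equality constraints, which depend on $k$.*

*Proof.* The upper bounds follow from Theorem 3.1. For the lower bounds, we use two lines at an angle $\theta$, a standard example for splitting methods [1, 5]. Let $\mathbb X=\mathbb C\cong\mathbb R^2$, $\mathbb Y=\mathbb Z=\mathbb R$, $b=0$, $\mathcal T_1=\mathcal T_2=0$, and

$$B_1y=e^{i\theta}y,\qquad B_2z=z,\qquad f_1(y)=-\langle x^*,B_1y\rangle,\qquad f_2(z)=-\langle x^*,B_2z\rangle,$$

where $x^*=-\chi e^{i\theta}$ for any $\chi\ge0$. Both assumptions hold with $w^*=(0,0,x^*)$. We may take $\mathcal Cu=(\sqrt\sigma B_1^*u,0,u/\sqrt\sigma)$. Then $\|\mathcal M\|=\sigma+1/\sigma$, and $\|\mathcal Cu\|=\|\mathcal M\|^{1/2}|u|$ for $u\in\mathbb Re^{i\theta}$.

Center the shadow sequences by writing $u^k=\mathcal C^*(w^k-w^*)$ and $\bar u^k=\mathcal C^*(\bar w^k-w^*)$. Let $\pi_1,\pi_2$ be the orthogonal projections onto the ranges of $B_1,B_2$. Steps 1–3 give

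$$\bar x^k-x^*=\sqrt\sigma(\mathcal I-\pi_2)u^k,\qquad \sqrt\sigma B_1\bar y^k=-\pi_1(\mathcal I-2\pi_2)u^k.$$

Hence $2\bar u^k-u^k=(\mathcal I-2\pi_1)(\mathcal I-2\pi_2)u^k=e^{2i\theta}u^k$, so $F$ is multiplication by $1-\rho/2+(\rho/2)e^{2i\theta}$. Since $f_1$ and $f_2$ are linear,

$$\mathcal R(\bar w^k)=\mathcal C(u^k-\bar u^k),\qquad h_k=\langle x^*,u^k-\bar u^k\rangle/\sqrt\sigma .$$

Start from $w^0=(0,0,x^*+\sqrt\sigma u^0)$ with $|u^0|=R_0$. For a given $k$, choose the argument of $u^0$ so that $u^k-\bar u^k$ is a nonnegative multiple of $e^{i\theta}$. Then

$$\|\mathcal R(\bar w^k)\|=\|\mathcal M\|^{1/2}\frac{|u^k-Fu^k|}\rho,\qquad h_k=-\frac{\|x^*\|}{\sqrt\sigma}\frac{|u^k-Fu^k|}\rho .$$

For $\rho=2$, choose $\theta$ to attain $W_k(\alpha)$. Then (2.3) and Theorem 2.10 prove (a).

For (b), fix $t>0$ and take $\theta=2t/(\rho k)$. Then $F=e^{2i\vartheta_k}$ for complex numbers $\vartheta_k$ with $k\vartheta_k\to t$. By (2.3) and the Mehler–Heine formula, $k|u^k-Fu^k|\to2R_0|t\,j_\alpha(t)|$. Taking the supremum over $t$ gives the bound on the lower limit.

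By (2.6), the sequence $k\theta_k$ is bounded. The Mehler–Heine formula therefore also gives
$$\limsup_{k\to\infty}k\sin\theta_k\,P_k(\cos\theta_k)\le\ell(\alpha).$$
Together with Proposition 2.3, this proves the lower bound on $\ell(\alpha)$. Together with Theorems 2.10 and 3.1, it proves the stated limit. ∎

*Remark 3.3.* The example depends on $k$, so it is consistent with the $o(1/k)$ rate of [12] on each fixed problem. It also quantifies the worst-case cost of that rate. We have $\ell(2)=1$, whereas
$$\ell(15)\ge2.38,\qquad \ell(30)\ge3.35,\qquad \ell(45)\ge4.09 .$$
These comparisons concern Algorithm 1 with fixed $\sigma$ and no restarts.

## 4. Conclusion

In this paper, we determined the exact worst-case residual of the fast KM iteration underlying the accelerated pADMM, for every iteration count and every $\alpha\ge15$. It is given by a Gegenbauer polynomial and is attained by a planar rotation. In the same range of $\alpha$, this yields the exact KKT bound for $\rho=2$ and the exact leading constant for all $\rho\in(0,2]$. For every $\alpha\ge2$, we showed that this constant is of order $\sqrt\alpha/\rho$.

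For $2<\alpha<15$, our upper and lower bounds differ by a factor smaller than $\sqrt e$, and we have not proved that rotations are extremal. The threshold $15$ comes from the estimates in Section 2.3. It would be interesting to know whether $V_k(\alpha)=W_k(\alpha)$ throughout the remaining range.
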